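\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\HH{\mathbb H}
\def\pr{\mathbb P}
\def\dd{\mathrm d}
\def\eps{\varepsilon}
\def\eqd{\stackrel{\rm d}{=}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{What a L\'evy-driven GPS queue reveals about the other class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a stable two-class Generalized Processor Sharing (GPS) system with independent, spectrally positive L\'evy inputs. We ask whether the stationary distribution of the first workload determines the law of the second input, when the guaranteed rates, the law of the first input and the mean of the second are known. For a heavy-tailed first input it does whenever one queue is in overload. In the remaining scenarios we impose an analyticity condition on the first input, and show that it cannot be dropped. Identification can then fail only if the two classes have equal spare capacity and the first input has an infinite moment of order $3/2$, and at most two laws can be confused. This exception does occur. In particular, there are compound Poisson systems in which the reduced-load equivalence is an exact identity. For an $\alpha$-stable first input and equal spare capacities, identification can fail precisely when $\alpha\le 3/2$, and a random second input can make the reduced-load equivalence exact precisely when $\alpha\le 4/3$.
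\end{abstract}

\maketitle

\section{Introduction}

Generalized processor sharing (GPS) is designed to shield a traffic class from its competitors. Every class has a guaranteed service rate, and capacity that one class leaves unused goes to the other. For heavy-tailed traffic the shielding has been quantified through tail asymptotics, by Borst, Boxma and Jelenkovi\'c \cite{BBJ}, by Lelarge \cite{Lel}, and, for regularly varying L\'evy inputs $Z_1,Z_2$, by D\c{e}bicki, Liu, Mandjes and Sierpi\'nska-Tu\l acz \cite{DLMS}. In three of the four scenarios of \cite{DLMS}, the asymptotics of the first workload $Q_1$ involve nothing of $Z_2$ beyond its mean $\mu_2$. A typical statement is the \emph{reduced-load equivalence}
\begin{equation}\label{rle}
\pr(Q_1>u)\sim\pr(Q_1^{c-\mu_2}>u),\qquad u\to\infty,
\end{equation}
where $c$ is the total service rate and $Q_1^{c-\mu_2}$ is the workload of class 1 served alone at rate $c-\mu_2$.

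Here we ask how much of $Z_2$ is recorded in the whole distribution of $Q_1$. Fix the guaranteed rates and the law of $Z_1$. Call two inputs $Z_2,\tilde Z_2$ \emph{twins} if they have the same mean and different laws, but produce the same distribution of $Q_1$. If there are no twins, then a single marginal distribution, observable by class 1, identifies the competing traffic among all inputs with that mean. If $Z_2$ is a twin of the constant flow $\mu_2t$, then its randomness leaves no trace in this distribution, and \eqref{rle} holds with equality for every $u$.

We work with inputs that have no negative jumps. For heavy-tailed $Z_1$ the answer depends on the \emph{spare capacities} $d_1,d_2$, where $d_i$ is the guaranteed rate of class $i$ minus its mean rate. If one of them is negative, there are no twins. Otherwise we need an analyticity condition on $Z_1$, which holds for stable input and, when $d_1>0$, for Pareto, lognormal and heavy-tailed Weibull jobs. Under this condition twins require
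\[
d_1=d_2\qquad\text{and}\qquad \E|Z_1(1)|^{3/2}=\infty,
\]
and an input has at most one twin. No tail or regularity condition is placed on $Z_2$ in these results. Conversely, any two different underloaded inputs with equal means and completely monotone jumps are twins for a suitable compound Poisson first class and guaranteed rate. For stable $Z_1$ we determine exactly when twins exist, and when \eqref{rle} can be an identity. Finally, without the analyticity condition an input can have a continuum of twins, for all $d_1,d_2\ge0$ with positive sum.

The forward problem of computing the workload transform from the inputs is classical. It was treated for coupled processors by Fayolle and Iasnogorodski \cite{FI} and Cohen and Boxma \cite{CB}, and for L\'evy inputs by Boxma and Ivanovs \cite{BI}, in a parameter range that has GPS on its boundary. We borrow from these works the use of a kernel equation and the parametrization of its zeros. Inverse problems for queues are surveyed in \cite{BKV}, and Kwa\'snicki \cite{K20} solved a problem of a similar kind for random walks by complex analysis. We know of no earlier work on the inverse problem considered here, or on exactness in \eqref{rle}.

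Section \ref{s.model} describes the model. The theorems are stated in Section \ref{s.main} and applied to compound Poisson and stable input in Section \ref{s.special}. Section \ref{s.proofs} contains the proofs.

\section{Notation and model description}\label{s.model}

Class $i$ has cumulative input $\{Z_i(t):t\in\R\}$ and guaranteed rate $c_i=\phi_ic>0$, with $c_1+c_2=c$. Put $X_i(t):=Z_i(t)-c_it$. The following assumptions are in force throughout, also for any alternative second input $\tilde Z_2$.

\smallskip
{\bf A1}\ \ $Z_1,Z_2$ are independent L\'evy processes without negative jumps, and neither $X_1$ nor $X_2$ is nondecreasing.

{\bf A2}\ \ The means $\mu_i:=\E Z_i(1)$ are finite, and $d:=d_1+d_2>0$, where $d_i:=c_i-\mu_i$.
\smallskip

Queue $i$ is \emph{in overload} if $d_i<0$. We call $Z_1$ \emph{heavy-tailed} if $\E e^{\eps Z_1(1)}=\infty$ for all $\eps>0$.

With $X:=X_1+X_2$, the total workload is $Q(t):=\sup_{s\le t}\{X(t)-X(s)\}$. Under GPS the first workload moves like $X_1$ while both classes are backlogged, and it stays between $0$ and $Q$. It is therefore the reflection of $X_1$ in the moving interval $[0,Q(\cdot)]$. By \cite[Theorem 2.6]{BKR} this reflection exists and is unique, and starting it at a zero of $Q$ gives
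\[
Q_1(t)=\inf_{s\le t}\max\Big\{Q(s)+X_1(t)-X_1(s),\ \sup_{s\le r\le t}\{X_1(t)-X_1(r)\}\Big\}.
\]
Set $Q_2(t):=Q(t)-Q_1(t)$. These processes are stationary, and for nondecreasing inputs they are the usual GPS workloads. We write $Q_i$ for $Q_i(0)$. If $Z_2(t)=\mu_2t$ and $d_2>0$, then $Q_2=0$ and $Q_1=Q_1^{c-\mu_2}$.

Let $\HH:=\{\theta\in\C:\re\theta\ge0\}$. A function is \emph{regular} on $\HH$ if it is continuous there and analytic in the interior. The Laplace exponent $\psi_i(\theta):=\log\E e^{-\theta X_i(1)}$ equals $\theta k_i(\theta)$, where
\begin{equation}\label{k}
k_i(\theta)=d_i+\tfrac12\sigma_i^2\theta+\int_0^\infty(1-e^{-\theta u})\,\overline\Pi_i(u)\,\dd u
\end{equation}
and $\overline\Pi_i$ is the tail of the L\'evy measure. We say that $Z_i$ has \emph{completely monotone jumps} if $\overline\Pi_i$ is completely monotone (possibly zero).

The right inverse $\Phi_i$ of $\psi_i$ is the Laplace exponent of the first passage times of $X_i$. It is regular on $\HH$, maps $\HH$ into $\HH$ and satisfies $\psi_i(\Phi_i(s))=s$. Moreover, $\Phi_i(0)=0$ if and only if $d_i\ge0$; see e.g.\ \cite[Sections 3 and 5.2]{BI}. We mostly work with
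\[
K_i(s):=k_i(\Phi_i(s))=s/\Phi_i(s).
\]
This function is regular on $\HH$, determines the law of $X_i$, and has $K_i(0)=d_i^+:=\max(d_i,0)$. From $|k_i(\theta)|\le C(1+|\theta|)$ we get $|K_i(s)|^2\le C(|K_i(s)|+|s|)$, and so
\begin{equation}\label{growth}
K_i(s)=O(1+|s|^{1/2}),\qquad s\in\HH.
\end{equation}
Here and below, $C$ and $b$ denote positive constants whose values may change. Objects associated with $\tilde Z_2$ carry a tilde.

The last assumption is used only where it is mentioned. It is the kind of hypothesis on a busy-period transform that is customary in singularity analysis.

\smallskip
{\bf A3}\ \ $d_1\ge0$, and for some $r,\delta>0$ the function $K_1$ continues analytically to the sector $\{0<|q|<r,\ |\arg q|<\pi+\delta\}$ of the Riemann surface of the logarithm, with $K_1(q)\to d_1$ as $q\to0$ in that sector.

\section{Main results}\label{s.main}

One mechanism underlies the results. Suppose that $\psi_1(\theta)=-s$ has two roots, at which $k_1$ takes the values $\kappa_+$ and $\kappa_-$. It turns out that the law of $Q_1$ then determines
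\[
\frac{K_2(s)}{(K_2(s)+\kappa_+)(K_2(s)+\kappa_-)}.
\]
This fixes $K_2(s)$ up to the exchange $K_2\leftrightarrow\kappa_+\kappa_-/K_2$. The scenarios below differ in whether there are two such roots, and in whether the exchanged function can belong to a L\'evy process with the same mean.

\subsection{One queue in overload}

When the second queue is in overload, the asymptotics of $Q_1$ in \cite{DLMS} do not depend on $Z_2$ at all. The full distribution nevertheless identifies $Z_2$, given its mean.

\begin{Theorem}\label{t.over}
There are no twins in either of the following cases:

{\rm(i)} $d_1<0$;

{\rm(ii)} $d_2<0$ and $Z_1$ is heavy-tailed.
\end{Theorem}

\subsection{No overload, first class satisfies A3}

Now the two values $\kappa_\pm$ are found on the two sides of the branch cut that the heavy tail creates. Both tend to $d_1$ as $s\downarrow0$, which forces $d_1=d_2$.

\begin{Theorem}\label{t.rigid}
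Let $Z_1$ be heavy-tailed and satisfy {\bf A3}. If $Z_2,\tilde Z_2$ are twins, then
\[
d_1=d_2,\qquad \E|Z_1(1)|^{3/2}=\infty,
\]
and for all small $s>0$,
\begin{equation}\label{twin}
K_2(s)\tilde K_2(s)=|K_1(se^{i\pi})|^2.
\end{equation}
In particular, every input has at most one twin.
\end{Theorem}

\subsection{Equal spare capacities}

The exception left open by Theorem \ref{t.rigid} is real, and it affects familiar inputs such as Poisson streams of exponential jobs.

\begin{Theorem}\label{t.exist}
Fix $c_2$. Let $Z_2,\tilde Z_2$ have different laws, completely monotone jumps and the same mean $\mu_2<c_2$. Then they are twins for some rate $c_1$ and some heavy-tailed compound Poisson process $Z_1$ with $d_1=d_2$. If $Z_2,\tilde Z_2$ have finite variance, $Z_1$ can be chosen with $\overline\Pi_1(u)\sim Cu^{-3/2}$ as $u\to\infty$.
\end{Theorem}

Taking $\tilde Z_2(t)=\mu_2t$ gives compound Poisson systems in which \eqref{rle} is an identity. Such an identity always requires equal spare capacities, whether or not {\bf A3} holds.

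\begin{Theorem}\label{t.exact}
Let $Z_1$ be heavy-tailed, let $Z_2$ be non-deterministic, and let $d_2>0$. If $Q_1\eqd Q_1^{c-\mu_2}$, then $d_1=d_2$.
\end{Theorem}

\subsection{No overload, general first class}

A heavy tail can also correspond to a sequence of poles of $K_1$ in place of a cut. The first queue then retains much less information.

\begin{Theorem}\label{t.many}
Fix any $c_i,\mu_i$ with $d_1,d_2\ge0$ and $d>0$. There is an input $Z_1$, with L\'evy density bounded above and below by positive multiples of $u^{-11/5}$, for which a $6/5$-stable input $Z_2$ has a continuum of twins.
\end{Theorem}

So {\bf A3} cannot be omitted from Theorem \ref{t.rigid}. Theorems \ref{t.over} and \ref{t.many} also give a dichotomy. For given rates and means, the law of $Q_1$ identifies $Z_2$ for \emph{every} heavy-tailed $Z_1$ if and only if one of the queues is in overload.

\begin{Rem}{\em
The mean $\mu_2$ is treated as known throughout. Where \eqref{rle} holds with regularly varying $Z_1$, it can be read off from the tail constant. Our results concern uniqueness only, and say nothing about rates of estimation from data.}
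\end{Rem}

\section{Special cases}\label{s.special}

In this section only $Z_1$ is specialized. The second input still ranges over all processes allowed by {\bf A1}--{\bf A2}.

\subsection{Compound Poisson input}

\begin{Proposition}\label{p.cp}
Let $Z_1$ be compound Poisson with $d_1\ne0$. Let its job sizes be Pareto with index $\alpha>1$, lognormal, or Weibull with shape parameter below $1$. Then there are no twins, except possibly in the Pareto case with $\alpha\le3/2$ and $d_1=d_2$.
\end{Proposition}

\begin{proof}
For $d_1<0$ apply Theorem \ref{t.over}. For $d_1>0$, note that each of these tails extends analytically to $\{|z|\ge u_0,\ |\arg z|\le\pi/2+2\delta\}$ for suitable $u_0,\delta>0$, and is $O(|z|^{-a})$ there for some $a>1$. For the lognormal law this follows from the bound $|\overline N(x+iy)|\le e^{y^2/2}\overline N(x)$ on the standard normal tail. Lemma \ref{l.A3} below gives {\bf A3}, and Theorem \ref{t.rigid} applies.
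\end{proof}

\subsection{$\alpha$-stable L\'evy input}

Here there are two sharp thresholds. The first shows that the exponent $3/2$ in Theorem \ref{t.rigid} cannot be lowered.

\begin{Proposition}\label{p.stable}
Fix $c_i,\mu_i$, and let $\psi_1(\theta)=d_1\theta+a\theta^\alpha$ with $a>0$ and $\alpha\in(1,2)$.

{\rm 1)} Twins exist if and only if $d_1=d_2$ and $\alpha\le3/2$.

{\rm 2)} Let $d_2>0$. A non-deterministic $Z_2$ with $Q_1\eqd Q_1^{c-\mu_2}$ exists if and only if $d_1=d_2$ and $\alpha\le4/3$. Its law is then unique, and $\overline\Pi_2(u)\sim2|\cos\pi\alpha|\,\overline\Pi_1(u)$ as $u\to\infty$.
\end{Proposition}

\section{Proofs}\label{s.proofs}

We first collect the lemmas that the proofs rely on. Write $G(\theta_1,\theta_2):=\E e^{-\theta_1Q_1-\theta_2Q_2}$ and $G_i(\theta):=\E e^{-\theta Q_i}$. The first lemma is the GPS analogue of \cite[Proposition 1]{BI}. The regulators in our model may have infinite variation, so we prove it by approximation.

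\begin{Lemma}\label{l.kernel}
For $\theta_1,\theta_2\in\HH$,
\begin{multline*}
(\psi_1(\theta_1)+\psi_2(\theta_2))\,G(\theta_1,\theta_2)\\
=(\theta_1-\theta_2)\big(k_1(\theta_1)G_1(\theta_1)-k_2(\theta_2)G_2(\theta_2)\big)+d_2\theta_1+d_1\theta_2.
\end{multline*}
\end{Lemma}

\begin{proof}
By analyticity and continuity it is enough to treat real $\theta_i$. For $t\ge0$ write $Q(t)=Q(0)+X(t)+L(t)$, where $L$ is continuous and increases only when $Q=0$. We have $\E L(1)=d$, because an integrable difference of identically distributed variables has mean zero.

Fix $\eps>0$. Let $W_1$ be the reflection of $Q_1(0)+X_1$ in $[0,Q(\cdot)+\eps]$, and let $W_2:=Q+\eps-W_1$. The explicit formula in \cite[Theorem 2.6]{BKR} gives $|W_i(t)-Q_i(t)|\le\eps$. The two barriers are now separated, so by \cite[Corollary 2.4]{BKR},
\[
W_1=Q_1(0)+X_1+L_1-L_2,
\]
where $L_i$ is finite, nondecreasing, and increases only when $W_i=0$. Each $L_i$ is continuous, since a jump of $X_1$ raises $W_1$ and the upper barrier equally, and a jump of $X_2$ raises only the barrier. Put
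\[
I_1(\theta):=L_1(1)-\int_0^1e^{-\theta W_1}\dd L_2,\qquad I_2(\theta):=\int_0^1(1-e^{-\theta W_2})\,\dd L_1 .
\]
It\^o's formula for $Y:=e^{-\theta_1W_1-\theta_2W_2}$ reads
\begin{align*}
Y(1)-Y(0)={}&M+(\psi_1(\theta_1)+\psi_2(\theta_2))\int_0^1Y\,\dd t\\
&-(\theta_1-\theta_2)\big(I_1(\theta_1)-I_2(\theta_2)\big)-\theta_2\int_0^1Y\,\dd L.
\end{align*}
Here $M$ is the integral of a bounded process against a square-integrable martingale, so $\E M=0$. The choice $\theta_2=0$ shows that $I_1(\theta)$ is integrable for $\theta>0$. The identity then shows the same for $I_2(\theta)$, and finally for $I_1(0)$. Taking expectations,
\[
(\psi_1(\theta_1)+\psi_2(\theta_2))G(\theta_1,\theta_2)=(\theta_1-\theta_2)\big(\E I_1(\theta_1)-\E I_2(\theta_2)\big)+d\,\theta_2+O(\eps).
\]
Since $I_1(0)=W_1(1)-W_1(0)-X_1(1)$, the difference $Q_1(1)-Q_1(0)$ is integrable, and hence has mean zero. Thus $\E I_1(0)=d_1+O(\eps)$. Setting first $\theta_2=0$ and then $\theta_1=0$ gives, for $\theta>0$,
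\[
\E I_1(\theta)=k_1(\theta)G_1(\theta)+O(\eps),\qquad \E I_2(\theta)=k_2(\theta)G_2(\theta)-d_2+O(\eps).
\]
Substitute these and let $\eps\downarrow0$.
\end{proof}

For two inputs $Z_2,\tilde Z_2$ with the same mean and different laws, define
\[
h(\kappa,s):=\frac{\kappa}{\kappa+\tilde K_2(s)}-\frac{\kappa}{\kappa+K_2(s)}
=\frac{\kappa\,(K_2(s)-\tilde K_2(s))}{(\kappa+K_2(s))(\kappa+\tilde K_2(s))}.
\]

\begin{Lemma}\label{l.crit}
{\rm(i)} If $Z_2,\tilde Z_2$ are twins, there is a function $H$, regular on $\HH$, such that
\begin{equation}\label{quad}
H(s)\,(\kappa+K_2(s))(\kappa+\tilde K_2(s))=\kappa\,(K_2(s)-\tilde K_2(s))
\end{equation}
whenever $\theta\in\HH$, $s=-\psi_1(\theta)\in\HH\setminus\{0\}$ and $\kappa=k_1(\theta)$. This covers $s\in i\R\setminus\{0\}$ with $\kappa=K_1(-s)$.

{\rm(ii)} Conversely, suppose that $h(K_1(-s),s)$, $s\in i\R\setminus\{0\}$, extends to a regular function $H$ on $\HH$ with $H(s)=O(1+|s|^{1/2})$. Then $Z_2,\tilde Z_2$ are twins.
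\end{Lemma}

\begin{proof}
Let $\theta,s,\kappa$ be as in (i), and put $y:=\Phi_2(s)$ and $B(s):=K_2(s)G_2(\Phi_2(s))$. Lemma \ref{l.kernel} gives
\[
(y-\theta)(\kappa G_1(\theta)-B(s))=d_2\theta+d_1y.
\]
Here $y\ne\theta$, because $d>0$ and $\theta\ne0$. Since $\theta=-s/\kappa$ and $y=s/K_2(s)$, we get $\kappa+K_2(s)\neq0$ and
\[
\kappa G_1(\theta)=B(s)-d_2+\frac{d\,\kappa}{\kappa+K_2(s)}.
\]
Subtracting the same identity for $\tilde Z_2$,
\begin{equation}\label{diff}
\kappa\,(G_1(\theta)-\tilde G_1(\theta))=B(s)-\tilde B(s)-d\,h(\kappa,s).
\end{equation}
This proves (i), with $H:=(B-\tilde B)/d$.

For (ii), consider $K_1(-s)(G_1-\tilde G_1)(\Phi_1(-s))$ on $\re s\le0$ and $B-\tilde B-d\,H$ on $\re s\ge0$. By \eqref{diff} they agree on $i\R$, so by Morera's theorem they form an entire function. By \eqref{growth} and Liouville's theorem it is constant. It vanishes at $0$, since either $\Phi_1(0)=0$ or $K_1(0)=0$. Hence $G_1=\tilde G_1$.
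\end{proof}

We use the following consequence of \eqref{quad} twice. Suppose that $K_2(s)\ne\tilde K_2(s)$ and that \eqref{quad} has two distinct roots $\kappa_\pm$. Then $H(s)\ne0$, so the equation is quadratic and
\begin{equation}\label{vieta}
\kappa_+\kappa_-=K_2(s)\tilde K_2(s).
\end{equation}
Since the laws differ, the zeros of $K_2-\tilde K_2$ in $(0,\infty)$ are isolated.

\begin{Lemma}\label{l.sing}
If $Z_1$ is heavy-tailed and $d_1\ge0$, then $K_1$ has no analytic continuation to a neighbourhood of $0$.
\end{Lemma}

\begin{proof}
Suppose it has one. If $d_1=0$, then $K_1(q)=O(q)$, which contradicts $q/K_1(q)=\Phi_1(q)\to0$. If $d_1>0$, then $\Phi_1$ is analytic at $0$ with derivative $1/d_1$, so its inverse $\psi_1$ is analytic at $0$ too. But then $Z_1(1)$ has an exponential moment.
\end{proof}

The next lemma needs no regularity of $Z_1$.

\begin{Lemma}\label{l.contact}
Let $Z_1$ be heavy-tailed, $d_1\ge0$ and $d_1\ne d_2$. Suppose that for some $n$ we have $|K_2(s)-\tilde K_2(s)|\ge|s|^n$ for all small $s\in\HH$. Then $Z_2,\tilde Z_2$ are not twins.
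\end{Lemma}

\begin{proof}
Suppose they are twins. Put $J:=H/(K_2-\tilde K_2)$ on a small half-disc $\{s\in\HH:0<|s|\le r\}$. Then $J(s)=O(|s|^{-n})$, and on the imaginary axis
\[
J(s)=j\big(K_1(-s),K_2(s),\tilde K_2(s)\big),\qquad j(\kappa,x,y):=\frac{\kappa}{(\kappa+x)(\kappa+y)}.
\]
As $d_1+d_2^+>0$, these boundary values converge to $j(d_1,d_2^+,d_2^+)$ when $s\to0$. By the Phragm\'en--Lindel\"of principle $J$ is bounded. By Lindel\"of's theorem it then has the same limit as $s\to0$ within the half-disc.

The assumptions and {\bf A2} imply $d_1\ne d_2^+$, so
\[
\partial_\kappa j(d_1,d_2^+,d_2^+)=\frac{d_2^+-d_1}{(d_1+d_2^+)^3}\ne0.
\]
The implicit function theorem yields an analytic function $\Xi$ of three variables with $K_1(-s)=\Xi(J(s),K_2(s),\tilde K_2(s))$ for small imaginary $s$. The right-hand side is continuous on a smaller half-disc in $\HH$ and analytic inside it. By Morera's theorem $K_1$ is analytic at $0$, contrary to Lemma \ref{l.sing}.
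\end{proof}

\begin{Lemma}\label{l.A3}
Let $d_1>0$. Suppose that on $[u_0,\infty)$ the tail $\overline\Pi_1$ agrees with a function $f$ that is analytic on $\{|z|\ge u_0,\ |\arg z|\le\pi/2+2\delta\}$ and is $O(|z|^{-a})$ there, with $\delta>0$ and $a>1$. Then {\bf A3} holds.
\end{Lemma}

\begin{proof}
Apart from $\int_{u_0}^\infty(1-e^{-\theta z})f(z)\,\dd z$, the right-hand side of \eqref{k} is entire. For $|\omega|\le\pi/2+2\delta$, integrate instead along the arc from $u_0$ to $u_0e^{-i\omega}$ and then along the ray $\arg z=-\omega$. The result is analytic in $|\arg\theta-\omega|<\pi/2$, and by Cauchy's theorem these functions agree on overlaps. So $k_1$ continues to $|\arg\theta|<\pi+2\delta$. By dominated convergence, $k_1(\theta)\to d_1$ uniformly as $\theta\to0$ there.

Choose a small closed disc around $d_1$ on which $|\arg\kappa|<\delta$. For small $q$ with $|\arg q|<\pi+\delta$, Rouch\'e's theorem shows that $\kappa-k_1(q/\kappa)$ has exactly one zero in this disc. The zero is analytic in $q$, tends to $d_1$, and equals $K_1(q)$ for $q>0$.
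\end{proof}

The remaining lemmas serve to construct twins. We recall some facts from \cite[Chapter 6]{SSV}. A positive function $f$ on $(0,\infty)$ is a \emph{complete Bernstein function} (CBF) if it continues analytically to $\C\setminus(-\infty,0]$ with $\im f(s)\ge0$ for $\im s>0$. Equivalently,
\begin{equation}\label{stieltjes}
f(s)=a_0+a_1s+\int_{(0,\infty)}\frac{s}{s+t}\,\nu(\dd t),\qquad a_0,a_1\ge0,\quad\nu\ge0.
\end{equation}
Equivalently again, $f$ is a Bernstein function with a completely monotone L\'evy density. So the CBFs are exactly the functions \eqref{k} of inputs with completely monotone jumps and $d_i\ge0$. By \eqref{stieltjes}, $0\le\arg f(s)\le\arg s$ for $\im s>0$. Also $|f(s)|\asymp f(|s|)$ in every sector $|\arg s|\le\omega<\pi$, where $\asymp$ means that the ratio is bounded above and below.

Let $S:=\{|\im z|<\pi\}$.

\begin{Lemma}\label{l.inv}
Let $T$ be analytic on a domain $U\supset\R$, with $\frac12\le\im T(z)/\im z\le2$ for $z\notin\R$. If preimages of compact subsets of $S$ are compact, then $T:T^{-1}(S)\to S$ has an analytic inverse.
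\end{Lemma}

\begin{proof}
The map is proper, so all points of $S$ have the same number of preimages, counted with multiplicity. A real point has only real preimages. It has exactly one, which is simple, because $T'\ge\frac12$ on $\R$.
\end{proof}

The first assertion of the next lemma goes back to Ando \cite{Ando}.

\begin{Lemma}\label{l.cbf}
Let $k$ be a CBF, let $\Phi$ be the inverse of $\theta k(\theta)$, and let $K(s):=s/\Phi(s)$. Then $\Phi$ is a CBF. So is $K$, and $0\le\arg K(s)\le\frac12\arg s$ for $\im s>0$.
\end{Lemma}

\begin{proof}
Put $T(z):=z+\log k(e^z)$ on $S$. Then $1\le\im T(z)/\im z\le2$. In closed substrips, $\re T(z)\to\pm\infty$ as $\re z\to\pm\infty$. Lemma \ref{l.inv} applies, and $\Phi(s)=\exp T^{-1}(\log s)$ has argument between $\frac12\arg s$ and $\arg s$.
\end{proof}

\begin{Lemma}\label{l.suff}
Let $Z_1,Z_2,\tilde Z_2$ have completely monotone jumps, with $d_1=d_2=\tilde d_2>0$ and $K_2\ne\tilde K_2$. Suppose that $K_1$ extends continuously to both sides of the negative axis, with values $\kappa_\pm(s)$ at $-s\pm i0$. If for each $s>0$ either $\kappa_+(s)=\kappa_-(s)$ or \eqref{vieta} holds, then $Z_2,\tilde Z_2$ are twins.
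\end{Lemma}

\begin{proof}
For $s\in\HH\setminus[0,\infty)$ put $\kappa:=K_1(-s)$ and $H(s):=h(\kappa,s)$. Lemma \ref{l.cbf} gives $|\arg\kappa|\le\pi/2$ and $|\arg K_2(s)|\le\pi/4$, so $|\kappa+K_2(s)|\ge|\kappa|/\sqrt2$. By \eqref{k}, $|\kappa+\tilde K_2(s)|\ge\re\tilde K_2(s)\ge d_2$, and likewise for $K_2$. Hence
\[
|H(s)|\le\sqrt2\,|K_2(s)-\tilde K_2(s)|/d_2,
\]
which is $O(1+|s|^{1/2})$ and tends to $0$ as $s\to0$. The function $h(\cdot,s)$ is invariant under $\kappa\mapsto K_2(s)\tilde K_2(s)/\kappa$. So $H$ is continuous across $(0,\infty)$, and therefore regular on $\HH$. Now apply Lemma \ref{l.crit}(ii).
\end{proof}

For the last lemma fix $d_0\ge0$. Put $k^0(\theta):=d_0+\theta^{1/5}$ and $\psi^0(\theta):=\theta k^0(\theta)$, and let $K^0$ be the corresponding function from Lemma \ref{l.cbf}. Let $\Sigma:=\{s\ne0:|\arg s|<3\pi/4\}$.

\begin{Lemma}\label{l.pert}
The following holds for all sufficiently small $\eps>0$. Let $K$ be analytic on $\Sigma$ and real on $(0,\infty)$, with $|K-K^0|\le\eps|K^0-d_0|$ on $\Sigma$. Then $s/K(s)$ is the inverse of the Laplace exponent of a L\'evy process without negative jumps, with mean $-d_0$ and L\'evy density $\asymp u^{-11/5}$.
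\end{Lemma}

\begin{proof}
For $|\arg\zeta|<5\pi/8$ we have $\psi^0(\zeta)\in\Sigma$ and $K^0(\psi^0(\zeta))=k^0(\zeta)$. So $\Theta(\zeta):=\psi^0(\zeta)/K(\psi^0(\zeta))$ satisfies
\[
|\Theta(\zeta)-\zeta|\le2\eps|\zeta|^{6/5}/|k^0(\zeta)|\le2\eps|\zeta|.
\]
For $|\arg\theta|<3\pi/5$, Rouch\'e's theorem gives a unique solution $\zeta(\theta)$ of $\Theta(\zeta)=\theta$ in the disc $|\zeta-\theta|<|\theta|/20$. It is analytic in $\theta$ and real for $\theta>0$. The function $\psi(\theta):=\psi^0(\zeta(\theta))$ satisfies $\psi(\theta)/K(\psi(\theta))=\theta$.

On that disc both $|(\psi^0)'|$ and $|k^0|$ are comparable to $d_0+|\theta|^{1/5}$. Therefore $|\psi(\theta)-\psi^0(\theta)|\le C\eps|\theta|^{6/5}$. In particular $\psi(0+)=0$ and $\psi'(0+)=d_0$. By Cauchy's estimates, $\Delta:=(\psi-\psi^0)''$ obeys $|\Delta(\theta)|\le C\eps|\theta|^{-4/5}$ for $|\arg\theta|\le11\pi/20$. Let $\Gamma$ be the boundary of this sector, oriented upwards. By Fubini's theorem and Cauchy's formula, $\Delta$ is the Laplace transform of the real function
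\[
u\mapsto\frac1{2\pi i}\int_\Gamma e^{\theta u}\Delta(\theta)\,\dd\theta,
\]
whose modulus is at most $C\eps u^{-1/5}$. Now $(\psi^0)''$ is the Laplace transform of a positive multiple of $u^{-1/5}$. For small $\eps$ it follows that $\psi''(\theta)=\int_0^\infty e^{-\theta u}u^2p(u)\,\dd u$ with $p(u)\asymp u^{-11/5}$ and $p>0$. Integrating twice gives the L\'evy--Khintchine formula.
\end{proof}

\subsection{Proof of Theorem \ref{t.over}}

\emph{First queue in overload}: Suppose that twins exist. The function $\psi_1$ is convex, and negative on $(0,\Phi_1(0))$. For small $s>0$ the equation $\psi_1(\theta)=-s$ thus has two positive roots $\theta_-<\theta_+$, which tend to $0$ and $\Phi_1(0)$ as $s\downarrow0$. The values $\kappa_\pm:=k_1(\theta_\pm)=-s/\theta_\pm$ are distinct roots of \eqref{quad}. So \eqref{vieta} holds along a sequence $s\downarrow0$. Its left-hand side tends to $0\cdot d_1=0$, and its right-hand side tends to $d_2^2>0$. This is a contradiction.

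\emph{Second queue in overload}: Now $\Phi_2(0)>0$ and $\psi_2'(\Phi_2(0))>0$, so $K_2$ is analytic at $0$. The same holds for $\tilde K_2$. If the laws differ, the zero of $K_2-\tilde K_2$ at the origin has finite order. Since $d_1>0>d_2$, Lemma \ref{l.contact} applies. \qed

\subsection{Proof of Theorem \ref{t.rigid}}

\emph{The product relation}: We may assume $\delta<\pi/2$. Put $\kappa_\pm(s):=K_1(se^{\pm i\pi})$. Take $\kappa=\kappa_+(s)$ in \eqref{quad}. Both sides are then analytic for $0<|s|<r$, $-\pi/2<\arg s<\delta$. They are continuous up to the segment $\arg s=-\pi/2$, and agree on it. By the reflection principle they agree throughout, in particular on $(0,r)$. The same argument applies to $\kappa_-$, which equals $\overline{\kappa_+}$ on $(0,r)$.

If $\kappa_+\equiv\kappa_-$ on $(0,r)$, then $K_1$ would be single-valued and bounded on a punctured disc, contrary to Lemma \ref{l.sing}. So the zeros of $\kappa_+-\kappa_-$ in $(0,r)$ are isolated, and \eqref{vieta} yields \eqref{twin} by continuity. This relation determines $\tilde K_2$ from $K_2$, so the twin is unique. Letting $s\downarrow0$ gives $d_2^+=d_1$. Together with $d>0$, this means $d_1=d_2>0$.

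\emph{The moment condition}: Decrease $r$ so that $v:=\log|K_1/d_1|$ is bounded and harmonic on the slit disc $\{0<|q|<r,\ |\arg q|<\pi\}$. By \eqref{k}, $v\ge0$ where $\re q\ge0$, and $v>0$ on $(0,r)$. Since $K_2,\tilde K_2\ge d_2$ on $(0,\infty)$, relation \eqref{twin} gives $v\ge0$ on both sides of the slit.

Harnack's inequality in the disc $|q-r/2|<r/2$ shows that $v(q)\ge b|q|$ for small $q$ with $|\arg q|\le\pi/4$. Each of the two left quarter-discs has $v\ge0$ on its straight sides, and its arc has harmonic measure $O(|q|^2)$ seen from $q$. Hence $v(q)\ge-C|q|^2$ throughout the slit disc.

Now consider the slit disc of a small radius $r_0$, and a point $q\in(0,r_0/2)$. Seen from $q$, both the circle and its arc $|\arg|\le\pi/4$ have harmonic measure comparable to $(q/r_0)^{1/2}$, with absolute constants. This follows by mapping to a half-disc with the square root. Thus
\[
v(q)\ge(br_0-Cr_0^2)(q/r_0)^{1/2},
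\]
with $b,C$ independent of $r_0$. Fixing $r_0$ small enough, we get $K_1(q)-d_1\ge b\sqrt q$ for small $q>0$. As $\psi_1(\theta)\sim d_1\theta$, also $k_1(\theta)-d_1\ge b\sqrt\theta$ for small $\theta>0$.

If $\E|Z_1(1)|^{3/2}$ were finite, then so would be $\int_1^\infty u^{1/2}\overline\Pi_1(u)\,\dd u$. Dominated convergence in \eqref{k} would then give $k_1(\theta)-d_1=o(\sqrt\theta)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{t.exist}}

We solve \eqref{twin} for $K_1$ on $0<s\le1$. The first step adapts the Wiener--Hopf factorization of complete Bernstein functions used in \cite{K11}.

\emph{Factorization}: By Lemma \ref{l.cbf}, $P:=K_2\tilde K_2$ is a CBF. It is non-constant, with $P(0)=d_2^2$. The exponential representation of CBFs \cite[Theorem 6.10]{SSV} gives a measurable $\eta:(0,\infty)\to[0,1]$, not a.e.\ zero, with
\[
P(s)=d_2^2\exp\int_0^\infty\frac{s\,\eta(t)}{t(s+t)}\,\dd t .
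\]
Put $\eta^*(a):=\eta(1/(a^2-1))$ and
\[
g(v):=d_2\exp\int_1^\infty\frac{\eta^*(a)}{a+v}\,\dd a,\qquad v\in\C\setminus(-\infty,-1].
\]
The integral converges because $\int_0^1\eta(t)t^{-1}\dd t<\infty$. The substitution $t=1/(a^2-1)$ shows that
\begin{equation}\label{fact}
g(v)g(-v)=P(s)\qquad\text{for } v^2=1-1/s,\quad 0<s\le1.
\end{equation}
Since $0\le\eta^*\le1$, we have $-\arg(1+v)\le\arg g(v)\le0$ for $\im v>0$.

\emph{The first input}: By the last bound, $m(x):=(x+2)g(x+1)$ is a CBF. By Lemma \ref{l.cbf}, so is the inverse $\Psi$ of $x\,m(x)$. Define
\[
k_1(\theta):=g\big(1+\Psi(1/\theta)\big).
\]
If $\im\theta>0$, then $\im\Psi(1/\theta)<0$, and hence $\im k_1(\theta)\ge0$. So $k_1$ is a CBF, and it defines a process $X_1$ with $d_1=g(\infty)=d_2$. Put $c_1:=k_1(\infty)=g(1)$. As $\theta\to\infty$,
\[
c_1\theta-\psi_1(\theta)=\theta\,(c_1-k_1(\theta))\to-g'(1)/m(0)\in(0,\infty).
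\]
Therefore $Z_1(t):=X_1(t)+c_1t$ is compound Poisson.

\emph{The twin property}: For $v=1+\Psi(1/\theta)$ we have $1/\theta=(v^2-1)g(v)$, that is, $\psi_1(\theta)=1/(v^2-1)$. Consequently
\[
K_1(q)=g\big(\sqrt{1+1/q}\,\big).
\]
For $s>1$ the two boundary values at $q=-s$ coincide. For $0<s\le1$ their product is $P(s)$, by \eqref{fact}. Lemma \ref{l.suff} shows that $Z_2,\tilde Z_2$ are twins.

\emph{The tail}: As $v\to\infty$ we have $\theta\sim1/(d_2v^2)$, and $v\log(g(v)/d_2)\to I:=\int_1^\infty\eta^*(a)\,\dd a\in(0,\infty]$. So $(k_1(\theta)-d_1)/\sqrt\theta\to d_2^{3/2}I$ as $\theta\downarrow0$. Hence $Z_1$ has infinite variance, and is heavy-tailed. If $Z_2,\tilde Z_2$ have finite variance, then $\int_1^\infty2a\,\eta^*(a)\,\dd a=P'(0)/P(0)<\infty$, and so $I<\infty$. Karamata's Tauberian theorem and the monotone density theorem, applied to \eqref{k}, give $\overline\Pi_1(u)\sim Cu^{-3/2}$. \qed

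\subsection{Proof of Theorem \ref{t.exact}}

By assumption $Z_2$ is a twin of $\tilde Z_2(t)=\mu_2t$, for which $\tilde K_2\equiv d_2$. Theorem \ref{t.over} gives $d_1\ge0$.

We claim that $|k_2(\theta)-d_2|\ge b|\theta|^2$ for small $\theta\in\HH$. This is clear if $Z_2$ has no jumps. Otherwise take real parts in \eqref{k}, and use that $\re(1-e^{-z})$ is nonnegative on $\HH$ and at least $b|z|^2$ when also $|z|\le1$. Since $\Phi_2(s)\sim s/d_2$ as $s\to0$, it follows that $|K_2(s)-d_2|\ge|s|^3$ for small $s\in\HH$. Lemma \ref{l.contact} now forces $d_1=d_2$. \qed

\subsection{Proof of Theorem \ref{t.many}}

The construction is modelled on the theory of pseudocontinuations \cite{DSS}: we arrange that a Blaschke product clears all poles of $K_1(-s)$.

\emph{The first input}: Take $K^0$ with $d_0=d_1$, and let $\nu$ be its measure in \eqref{stieltjes}. By \eqref{growth} there is no linear term. For small $\delta>0$ put $t_j:=e^{\delta j}$, $j\in\mathbb Z$, and
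\[
K_1(q):=d_1+\sum_j\nu([t_j,t_{j+1}))\,\frac q{q+t_j}.
\]
For $q\in\Sigma$ and $t\in[t_j,t_{j+1})$ we have $|q/(q+t_j)-q/(q+t)|\le C\delta|q|/(|q|+t)$. Hence $|K_1-K^0|\le C\delta|K^0-d_1|$ on $\Sigma$. Fix $\delta$ so small that Lemma \ref{l.pert} applies. This defines $Z_1$. The function $\kappa(s):=K_1(-s)$ is meromorphic on $\C\setminus\{0\}$, with at most simple poles at the $t_j$.

\emph{The twins}: Let $\psi_2(\theta):=d_2\theta+\theta^{6/5}$, and set
\[
D(s):=\prod_{j\ge0}\frac{t_j-s}{t_j+s}\,\prod_{j<0}\frac{s-t_j}{s+t_j},\qquad N:=D\cdot(\kappa+K_2),\qquad w(s):=\frac s{(1+s)^2}.
\]
On $\Sigma$ the $j$-th factor has modulus at most $1+C\min(|s|/t_j,t_j/|s|)$. So $D$ and all its subproducts are uniformly bounded there. Cancelling each pole against its factor gives $|D(s)\kappa(s)|\le CK_1(|s|)$. Thus $D\kappa$ and $N$ are analytic on $\Sigma$ and are $O(1+|s|^{1/2})$. It follows that $wND$ is bounded on $\Sigma$, and that
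\[
|w(s)N(s)^2|\le C\frac{|s|}{1+|s|}\le C|K_2(s)-d_2|.
\]
By Lemma \ref{l.pert} with $d_0=d_2$, for each small $\eps>0$ the function
\[
\tilde K_2:=K_2-\frac{\eps wN^2}{1+\eps wND}
\]
belongs to an input $\tilde Z_2$ with mean $\mu_2$. On the imaginary axis $\kappa+K_2=N/D$ is finite and non-zero, and
\[
\frac1{\kappa+\tilde K_2}=\frac DN+\eps wD^2 .
\]
So different values of $\eps\ge0$ give different laws, and $h(\kappa(s),s)=\eps\,w(s)D(s)^2\kappa(s)$. This function is analytic and bounded on $\Sigma$, and tends to $0$ at the origin. By Lemma \ref{l.crit}(ii), each $\tilde Z_2$ is a twin of $Z_2$. \qed

\subsection{Proof of Proposition \ref{p.stable}}

Put $\beta:=\alpha-1$ and $\gamma:=\beta/\alpha$.

\emph{Necessity in} 1): For $d_1<0$ there are no twins, by Theorem \ref{t.over}. For $d_1>0$, Lemma \ref{l.A3} gives {\bf A3}. For $d_1=0$, {\bf A3} holds because $K_1(q)=a^{1/\alpha}q^\gamma$. By Theorem \ref{t.rigid}, twins thus require $d_1=d_2$ and $\alpha\le3/2$. We assume both from now on, and rescale time and space so that $d_1=d_2=a=1$.

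\emph{Continuation of $K_1$}: Consider $F(w):=\log\psi_1(e^w)=w+\log(1+e^{\beta w})$ on the strip $|\im w|<\pi/\beta$. On the upper half of the strip, which is convex, $F'=(1+\alpha e^{\beta w})/(1+e^{\beta w})$ has positive imaginary part. So $F$ is injective there. It maps $\R$ onto $\R$. On the line $\im w=\pi/\beta$, the part $\re w<0$ is mapped twice onto a half-line $\{\im z=\pi/\beta,\ \re z\le z_0\}$, and the part $\re w>0$ onto the line $\im z=\pi/\beta+\pi=\pi/\gamma$. Hence $F$ maps the strip conformally onto the slit strip
\[
\Omega:=\{|\im z|<\pi/\gamma\}\setminus\{|\im z|=\pi/\beta,\ \re z\le z_0\}.
\]
With $w=F^{-1}(z)$, the function $\ell(z):=z-w=\log(1+e^{\beta w})$ continues $\log K_1(e^z)$ to $\Omega$. For $\im z\ge0$ we have $0\le\im\ell\le\beta\im w$, that is,
\begin{equation}\label{ell}
0\le\im\ell(z)\le\gamma\im z .
\end{equation}
Moreover, $\im\ell\to0$ at the slits. As $\re z\to\infty$, $\ell(z)=\gamma z+o(1)$. As $\re z\to-\infty$, $\ell(z)\sim e^{\beta z}$ between the slits, and $\ell(z)=z+O(1)$ outside them.

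Since $\alpha\le3/2$, we have $\pi/\beta\ge2\pi$ and $\pi/\gamma\ge3\pi$. Define
\[
\rho(z):=\tfrac12\big(\ell(z+i\pi)+\ell(z-i\pi)\big),\qquad z\in U:=\{|\im z|<2\pi,\ z\pm i\pi\in\Omega\}.
\]
Then $e^{\rho(\log s)}=|K_1(se^{i\pi})|$ for $s>0$. The domain $U$ contains $S$. It is a full strip if $\alpha\le4/3$, and otherwise it has slits at heights $\pm(\pi/\beta-\pi)$. For $\im z\ge\pi$, \eqref{ell} gives
\begin{equation}\label{rho}
0\le\im\rho(z)\le\gamma\im z .
\end{equation}
The function $\im\rho$ is bounded and harmonic, and vanishes on $\R$. By the maximum principle, \eqref{rho} holds for $0\le\im z\le\pi$ as well.

\emph{A family of inputs}: Let $0\le p\le1/(2\gamma)$, and put $T(z):=z-p\rho(z)$ on $U$. By \eqref{rho} and symmetry, $\frac12\le\im T(z)/\im z\le1$. To apply Lemma \ref{l.inv}, we check that $T(z)$ leaves every compact subset of $S$ when $z$ leaves every compact subset of $U$. By symmetry we may take $\im z\ge0$.
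\begin{itemize}
\item At the edge $\im z=2\pi$ we have $\liminf\im T\ge\pi$.
\item At the slit, $\im\ell(z+i\pi)\to0$ and $\im z\ge\pi$. So \eqref{ell} gives $\liminf\im T\ge\im z-\frac14(\im z-\pi)\ge\pi$.
\item As $\re z\to\infty$, $T(z)\sim(1-p\gamma)z$.
\item As $\re z\to-\infty$, $T(z)\sim z$, except above the slit, where $T(z)\sim(1-p/2)z$. A slit is present only if $\gamma>1/4$, and then $p<2$.
\end{itemize}
So $T^{-1}$ exists on $S$. The function $k^{(p)}(\theta):=\theta^{-1}\exp T^{-1}(\log\theta)$ has argument in $[0,\arg\theta]$ for $\im\theta>0$, and $k^{(p)}(0+)=1$. It is thus a CBF. It defines a second input $Z^{(p)}$ with spare capacity $1$, completely monotone jumps, and
\[
K^{(p)}(s)=e^{p\rho(\log s)}=|K_1(se^{i\pi})|^p,\qquad s>0.
\]

\emph{Conclusion}: Since $1/(2\gamma)\ge3/2$, we can choose $p$ with $1<p\le\min(2,1/(2\gamma))$. By Lemma \ref{l.suff}, $Z^{(p)}$ and $Z^{(2-p)}$ are twins. This proves 1).

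If $\alpha\le4/3$ we may take $p=2$. Then $Z^{(2)}$ is a twin of the constant flow $Z^{(0)}$. Conversely, by \eqref{twin} and analyticity, any twin of the constant flow has $K_2(s)=e^{2\rho(\log s)}$ for all $s>0$. It is therefore unique, and $K_2(s)\sim s^{2\gamma}$ as $s\to\infty$. By \eqref{growth} this requires $\gamma\le1/4$, that is, $\alpha\le4/3$.

Finally, $2\rho(\log s)\sim2\cos(\pi\beta)s^\beta$ as $s\downarrow0$. Hence $k_2(\theta)-1\sim2|\cos\pi\alpha|\,(k_1(\theta)-1)$ as $\theta\downarrow0$. The tail relation follows from Karamata's Tauberian theorem and the monotone density theorem. \qed

\end{document}
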